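# Exact Sparsity and Optimal Resolution via the Log-Det Metric of Reweighted Atomic Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted atomic norm minimization, due to Yang and Xie, estimates $r$ frequencies by minimizing a log-det metric over Toeplitz matrices of order $N$. Its main theorem asserts that $N-r$ eigenvalues of the optimizer tend to zero with the regularization parameter $\epsilon$. In simulations they vanish exactly. In this paper, exact vanishing is proved whenever $2r\le N+1$, and the asymptotic theorem is shown to be false for every larger $r<N$. For $N\ge 3r-1$ a nonasymptotic theorem is then given for compressive and noisy data, with no lower limit on the frequency separation. Every global optimizer has rank exactly $r$, and its errors have the minimax super-resolution order. For a cluster of $m$ frequencies with spacing $\Delta/N$, it suffices that $\sqrt{\epsilon/N}$ and the noise level be below a constant times $\Delta^{2m-1}$. The threshold on $\epsilon$ is sharp up to a constant, and it fails when $2r\le N\le 3r-3$.

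## I. Introduction

Line spectral estimation and direction of arrival estimation both ask for the frequencies in a data matrix
$$Y=\sum_{k=1}^r a(f_k)s_k\in\mathbb C^{N\times L},\qquad a(f)=\big[1,e^{\mathrm i2\pi f},\dots,e^{\mathrm i2\pi(N-1)f}\big]^T, \tag{1}$$
where $f_k\in\mathbb T=\mathbb R/\mathbb Z$, $s_k\in\mathbb C^{1\times L}$ and $N\ge2$. Often only noisy copies of the rows in a set $\Omega$ of size $M$ are observed. The least possible number of terms in (1) is the atomic $\ell_0$ norm $\|Y\|_{\mathcal A,0}$. Its convex relaxation, the atomic norm, recovers frequencies whose separation is a sufficient multiple of $1/N$ [1], [2].

To resolve closer frequencies, Yang and Xie [3] introduced the sparse metric
$$\mathcal M^\epsilon(Y)=\min_{T\ge0\ \text{Toeplitz}}\ \ln\det(T+\epsilon I)+\operatorname{tr}(Y^HT^{-1}Y) \tag{2}$$
and minimized it by reweighted atomic norm minimization (RAM). Their main result [3, Theorem 2] concerns a fixed, fully known $Y$. For $r=\|Y\|_{\mathcal A,0}<N$ and $\epsilon\to0$, it asserts that
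$$\mathcal M^\epsilon(Y)\sim(r-N)\ln(1/\epsilon), \tag{3}$$
that the $N-r$ smallest eigenvalues of the optimizer are $O(\epsilon)$, and that its cluster points come from sparsest decompositions of $Y$. They also observed numerically that these eigenvalues are exactly zero for small $\epsilon$.

Related penalties have since been used with multilevel Toeplitz and Hankel matrices [4], [5]. The limit of vanishing regularization is studied for a log-sum penalty in [6] and for affine rank minimization in [7]. Recent nonconvex methods have convergence guarantees [8], [9], but they take $r$ as input and their sample sizes depend on the conditioning of the signal. On the information-theoretic side, Batenkov, Goldman and Yomdin [10] found the minimax errors for a cluster of frequencies. Liu and Ammari [11] analyzed $\ell_0$ minimization, and Katz, Diab and Batenkov [12] analyzed Prony's method. To our knowledge, no earlier result gives the true model order for (2) at a positive $\epsilon$ with arbitrarily close frequencies.

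In this paper, we prove the observation of [3] for $2r\le N+1$ and show that (3) can fail for every larger $r<N$. We then find how small $\epsilon$ must be, up to a factor independent of $N$, $L$ and the signal parameters, allowing for missing rows and noise. As in [3, Theorem 2], the results describe global optimizers. We do not prove that the RAM iteration reaches one.

Several of our tools are borrowed. The link between (2) and a weighted atomic norm is from [3]. Counting atoms through the curvature of a dual certificate follows [1], [13]. Lemma 1(b) is a variant of the decimation in [10], and Lemma 2 is a version of the estimates in [10], [12] for arbitrary configurations. Volume sampling is from [14]. The counterexample to (3) uses the classical gap between rank and border rank [15]. The main new tools are Lemmas 4 and 5.

Our notation is the following. Rows are indexed from $0$. For a matrix or vector $Z$, $\|Z\|$ is the root mean square of the Euclidean norms of its rows, and $\|Z\|_\infty$ is the largest of these norms. Thus $\|a(f)\|=1$, and $\|s_k\|$ is the Euclidean norm. All measures are finitely supported, and $\nu_x$ is the mass of $\nu$ at $x$. We write $\hat\nu=\int a\,d\nu$ for a row-vector-valued measure and $T_\mu=\int aa^Hd\mu$ for a positive one. For $G\subset\mathbb T$, the matrix $A_G$ has columns $a(g)$, $g\in G$, and $P_G$, $P_G^\perp$ project onto its range and the orthogonal complement. Unless stated otherwise, constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $r$.

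Section II collects preliminaries. Section III treats small $\epsilon$ for a fixed signal, and Section IV gives the sharp threshold. Section V concludes, and the proofs are in the Appendix.

## II. Preliminary Facts on the Sparse Metric

Put $\tau=\sqrt{\epsilon/N}$ and
$$\mathcal L(T,Z)=\ln\det(I+T/\epsilon)+\operatorname{tr}(Z^HT^{-1}Z),$$
so that $\mathcal M^\epsilon(Z)=N\ln\epsilon+\min_T\mathcal L(T,Z)$. As in [3], the inverse is taken on the range of $T$, and the trace is $+\infty$ if a column of $Z$ lies outside that range. Sublevel sets of $\mathcal L$ are compact, so optimizers exist.

By the Vandermonde decomposition (see [3, Section II]), every positive semidefinite Toeplitz $T$ equals $T_\mu$ for some $\mu$ with $\operatorname{rank}T$ atoms. We always use such a $\mu$. For any vectors $b_x$ and weights $\mu_x>0$, the least-norm formula reads
$$\operatorname{tr}\Big(Z^H\big(\textstyle\sum_x\mu_xb_xb_x^H\big)^{-1}Z\Big)=\min\Big\{\sum_x\|\nu_x\|^2/\mu_x:\ Z=\sum_xb_x\nu_x\Big\}. \tag{4}$$
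In particular, the trace term is subadditive in $(T,Z)$.

Let $e_j(T)$ be the $j$th elementary symmetric function of the eigenvalues, and let $\mu_J=\prod_{x\in J}\mu_x$. The Cauchy–Binet formula gives
$$\det(I+T/\epsilon)=\sum_je_j(T)\epsilon^{-j},\qquad e_j(T_\mu)=\sum_{|J|=j}\mu_J\det(A_J^HA_J). \tag{5}$$
Put $h_j=e_{j+1}/(Ne_j)$, with $h_j=0$ if $e_j=0$. This sequence is nonincreasing by Newton's inequalities. If a $j$-set $J$ is drawn with probability proportional to its term in (5), then
$$\mathbb E\int\|P_J^\perp a\|^2d\mu=(j+1)h_j, \tag{6}$$
because adding $x$ to $J$ multiplies the Gram determinant by $N\|P_J^\perp a(x)\|^2$.

We measure distances by $d(f,g)=\min\{1,N|f-g|\}$, where $|f-g|$ is the wrap-around distance. Let $\pi_G(f)=\prod_{g\in G}d(f,g)$, and let $V(G)$ be the product of $d$ over all unordered pairs in $G$. For $\nu=\sum_ks_k\delta_{f_k}$ with support $F$, define
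$$\Delta_k=\min_{l\ne k}d(f_k,f_l),\qquad \Pi_k=\prod_{l\ne k}d(f_k,f_l),\qquad \theta(\nu)=\min_k\|s_k\|\Delta_k\Pi_k^2.$$
For a single atom we set $\Delta_1=1$. Note that $\Pi_k\le\Delta_k\le1$. Finally, let
$$\Phi(\nu)=\ln\Big(\det(A_F^HA_F)\prod_k\|s_k\|^2\Big),$$
$$\Psi(\nu)=\min_{p_k>0}\ \ln\det\Big(I+\frac1\epsilon\sum_kp_ka(f_k)a(f_k)^H\Big)+\sum_k\frac{\|s_k\|^2}{p_k}.$$
By (4), $\min_T\mathcal L(T,Z)=\min\{\Psi(\nu):\hat\nu=Z\}$.

## III. Exact Sparsity via the Log-Det Metric

The first result replaces the $O(\epsilon)$ eigenvalues of [3] by zeros. It also identifies the constant term of the metric and the decompositions that it selects.

**Theorem 1.** Let $r=\|Y\|_{\mathcal A,0}\ge1$ and $2r\le N+1$. Then $\Phi$ attains a minimum $\Phi_*$ over the $r$-atom decompositions of $Y$. For all sufficiently small $\epsilon$ the following hold, with constants depending on $Y$.

1. Every optimizer of (2) has rank exactly $r$.
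2. $\mathcal M^\epsilon(Y)=(r-N)\ln(1/\epsilon)+r+\Phi_*+O(\epsilon)$.
3. The optimizers are bounded. Each cluster point at $\epsilon=0$ equals $\sum_k\|s_k\|^2a(f_k)a(f_k)^H$ for a decomposition attaining $\Phi_*$.

*Proof:* See Appendix C.

The range of $r$ in Theorem 1 cannot be enlarged.

**Theorem 2.** If $2r\ge N+2$ and $r<N$, there is $y\in\mathbb C^N$ with $\|y\|_{\mathcal A,0}=r$ and
$$\mathcal M^\epsilon(y)\le(3/2-r)\ln(1/\epsilon)+O(1)\qquad(\epsilon\to0).$$
Since $3/2-r<r-N$, relation (3) fails for $y$.

*Proof:* See Appendix D.

**Remark 1.** The smallest example is $y=[-3,-1,1,3]^T$, with $r=3$. The proof in [3] bounds the optimizer by differentiating with respect to individual eigenvalues, but such variations need not preserve the Toeplitz structure. We do not use that theorem below.

## IV. Optimal Resolution at a Finite Regularization Parameter

### A. Recovery from Compressive and Noisy Data

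Given observations $Y^o_\Omega$, the problem addressed by RAM is
$$\min_{Z,\ T\ge0\ \text{Toeplitz}}\mathcal L(T,Z)\quad\text{subject to}\quad\|Z_\Omega-Y_\Omega^o\|\le\eta. \tag{7}$$
Here $\eta$ is a noise level per row. We assume that, for some $\gamma>0$,
$$\|x_\Omega\|\ge\gamma\|x\|\quad\text{for all }x\in\mathbb C^N\text{ with }\|x\|_{\mathcal A,0}\le3r-1. \tag{8}$$
With full data, $\gamma=1$. Our main result follows.

**Theorem 3.** Let $N\ge3r-1$ and assume (8). There are $c,C>0$, depending only on $r$ and $\gamma$, with the following property. Let $Y=\hat\nu$, where $\nu=\sum_{k=1}^rs_k\delta_{f_k}$ has $r$ atoms, and suppose that
$$\|Y_\Omega-Y^o_\Omega\|\le\eta/2,\qquad \eta\le c\,\theta(\nu),\qquad\sqrt{\epsilon/N}\le c\,\theta(\nu). \tag{9}$$
Then every global optimizer of (7) has rank exactly $r$. It has the form $T=\sum_{k=1}^rp_ka(f_k')a(f_k')^H$, $Z=\sum_{k=1}^ra(f_k')s_k'$, where
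$$|f_k'-f_k|\le\frac{C\eta}{N\|s_k\|\Pi_k^2},\qquad\|s_k'-s_k\|\le\frac{C\eta}{\Delta_k\Pi_k^2},\qquad0\le p_k-\|s_k'\|^2\le\frac{C\epsilon}{N\Pi_k^2}. \tag{10}$$
If $\eta=0$, the optimizer is unique, and the signal and its frequencies are recovered exactly.

*Proof:* See Appendix F.

**Remark 2.** Consider amplitudes of order one and a cluster of $m$ frequencies with spacing $\Delta/N$, the other frequencies being well separated. Then $\theta\asymp\Delta^{2m-1}$. In the cluster, (10) gives frequency errors $O(\eta\Delta^{2-2m}/N)$ and amplitude errors $O(\eta\Delta^{1-2m})$. Outside it, the errors are $O(\eta/N)$ and $O(\eta)$. These are the minimax orders found in [10] for complete band-limited data. Problem (7) attains them without being given $r$, and the bounds do not involve $\epsilon$.

For fixed $r$, logarithmically many rows suffice for (8).

**Proposition 1.** Let $N\ge3r-1$ and $0<\delta<1$. If $\Omega$ is uniformly random of size $M\ge C\ln(N/\delta)$, then (8) holds with $\gamma=1/2$ with probability at least $1-\delta$.

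*Proof:* See Appendix G.

### B. Sharpness of the Conditions

**Theorem 4.** Consider full, noiseless data with $L=1$.

1. Let $r\ge2$, $N\ge2r$ and $0<\Delta\le c$. There is an $r$-atom $\nu$ with spacing $\Delta/N$ and amplitudes of order one, so that $\theta(\nu)\asymp\Delta^{2r-1}$, for which every optimizer has rank greater than $r$ whenever $C\theta(\nu)\le\sqrt{\epsilon/N}\le c\Delta^{r-1}$.
2. Let $2r\le N\le3r-3$. For every $c_0>0$ there is an $r$-atom $\nu$ for which every optimizer at $\sqrt{\epsilon/N}=c_0\theta(\nu)$ has rank greater than $r$.

*Proof:* See Appendix H.

Thus the bound on $\epsilon$ in (9) is optimal in the worst case, up to a constant. The condition $N\ge3r-1$ could be relaxed by at most one within the identifiable range $N\ge2r$.

## V. Conclusion

We showed that the log-det metric behind RAM is exactly sparse at a positive regularization parameter, and we determined the model orders $r<N$ for which its asymptotic theorem holds. The threshold for $\sqrt{\epsilon/N}$ has the same order as the noise threshold of super-resolution. The best dependence of the constants on $r$, the case $N=3r-2$, and global convergence of the iteration are not settled here.

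## Appendix

### A. Three Auxiliary Lemmas

We use the following fact. Given a bounded number of linear forms, there is a unit vector on which each has modulus $\gtrsim$ its norm. Indeed, a random unit vector in the span of their representing vectors works with positive probability. In particular, we may fix a unit $v\in\mathbb C^L$ with $|s_kv|\asymp\|s_k\|$ for all $k$.

**Lemma 1.** For sets and supports of at most $3r$ points, the following hold.

(a) Let $u$ be analytic with norm at most $1$ on the disc of radius $1/(4N)$ about $f$. If $u$ vanishes at the points of $G$ in this disc, then $\|u(f)\|\lesssim\pi_G(f)$.

(b) Let $X\subset\mathbb T$ and $1\le n\le\min\{3r,N-1\}$. There is $z(f)=\sum_{p=1}^{p_0}c_pe^{\mathrm i2\pi pf}$, with $\sum|c_p|\le1$ and $N-np_0\gtrsim N$, such that $|z(f)-z(g)|\lesssim d(f,g)$ on $\mathbb T$ and $|z(f)-z(g)|\asymp d(f,g)$ on $X$.

(c) If $|G|<\min\{N,3r\}$, then $\|P_G^\perp a(f)\|\asymp\pi_G(f)$. The upper bound also holds for $|\operatorname{Im}f|\le1/N$. If $|G|\le N$, then $\det(A_G^HA_G)\asymp N^{|G|}V(G)^2$.

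(d) Let $\sigma$ have at most $N$ atoms. If $\varphi$ is analytic with $|\varphi|\le1$ on the union of the discs of radius $1/(4N)$ about them, then $\|\int\varphi\,d\sigma\|\lesssim\|\hat\sigma\|$. In particular, $\|\hat\sigma\|_\infty\lesssim\|\hat\sigma\|$.

*Proof:* (a) Divide by the Blaschke factors of the zeros and apply the maximum principle. Points of $G$ outside the disc contribute factors of at least $1/4$ to $\pi_G(f)$.

(b) Take $p_0=\max\{1,\lfloor N/(2n)\rfloor\}$. For a pair in $X$ at wrap-around distance $t$, the exponent $p=\min\{p_0,\lfloor1/(2t)\rfloor\}$ gives $|1-e^{\mathrm i2\pi pt}|\gtrsim\min\{1,Nt\}$. Use only these boundedly many exponents, choose their coefficients by the fact above, and normalize. The upper bound follows from $p_0\le N$.

(c) The upper bound follows from (a). For the lower bound with $G\neq\emptyset$, apply (b) with $X=G\cup\{f\}$ and $n=|G|$. The coefficients of $\prod_{g\in G}(z(\cdot)-z(g))$ form a filter of bounded $\ell_1$ norm that annihilates each $a(g)$. Applied to $P_G^\perp a(f)$, it produces $N-np_0$ outputs of modulus $\asymp\pi_G(f)$. Young's inequality gives the lower bound. Gram–Schmidt orthogonalization gives the determinant.

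(d) We induct on the number of atoms, the empty case being trivial. Let the support be $G\cup\{f\}$, and write $P_Ga(x)=\sum_k\ell_k(x)a(g_k)$. By induction, $\sum_k\ell_k(x)\varphi(g_k)$ is bounded for real $x$. It is a trigonometric polynomial of degree less than $N$, so it is also bounded for $|\operatorname{Im}x|\le1/N$. Hence $u=\varphi-\sum_k\ell_k\varphi(g_k)$ satisfies $|u(f)|\lesssim\pi_G(f)$ by (a).

Let $\sigma_0$ be the measure on $G$ with $\hat\sigma_0=P_G\hat\sigma$. Then
$$\int\varphi\,d\sigma=\int\varphi\,d\sigma_0+u(f)\sigma_f,\qquad P_G^\perp\hat\sigma=P_G^\perp a(f)\sigma_f.$$
Induction and (c) bound the two terms of the integral. The last claim follows with $\varphi(f)=e^{\mathrm i2\pi nf}$, $0\le n<N$. ∎

**Lemma 2.** Let $N\ge2r$. Suppose that $\nu$ has $r$ atoms, $\nu'$ has at most $r$, and $\rho=\|\hat\nu-\hat\nu'\|_\infty\le c\,\theta(\nu)$. Then $\nu'$ has $r$ atoms and, after relabeling,
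$$d(f_k,f_k')\lesssim\frac{\rho}{\|s_k\|\Pi_k^2},\qquad\|s_k-s_k'\|\lesssim\frac\rho{\Delta_k\Pi_k^2}.$$
In particular, $\theta(\nu')\asymp\theta(\nu)$.

*Proof:* Pad $\nu'$ to $r$ points with zero amplitudes. Apply Lemma 1(b) to the union of the two sets with $n=2r-1$, and write $z_k=z(f_k)$, $z_k'=z(f_k')$. Every polynomial $R$ of degree less than $2r$ with bounded coefficients satisfies $\|\int R(z)\,d(\nu-\nu')\|\lesssim\rho$.

Let $\chi=\prod(z-z_k)$ and $Q=\prod(z-z_k')$, and write $Q/\chi=1+\sum_kw_k/(z-z_k)$. The choice $R=Q\chi/(z-z_k)$ gives
$$|w_k|\lesssim\rho/(\|s_k\|\Pi_k^2)\le c\Delta_k.$$
On $|z-z_k|\le2|w_k|$, the terms with $l\ne k$ sum to less than $1/2$ in modulus. Rouché's theorem, applied to $(z-z_k)Q/\chi$ and $z-z_k$, puts a root of $Q$ in this disc. If $w_k=0$, then $z_k$ itself is a root. The discs are disjoint, which proves the frequency bound.

Now take $R=\prod_{l\ne k}(z-z_l)(z-z_l')$. Then $\|s_kR(z_k)-s_k'R(z_k')\|\lesssim\rho$, while $|R(z_k')|\asymp\Pi_k^2$ and $R(z_k)/R(z_k')=1+O(d(f_k,f_k')/\Delta_k)$. The amplitude bound follows, and it shows that $s_k'\ne0$. ∎

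**Lemma 3.** Let $\nu$ have $m\le\min\{N,3r\}$ atoms.

(a) The optimal weights in $\Psi(\nu)$ are unique and satisfy $0\le p_k-\|s_k\|^2\lesssim\tau^2/\Pi_k^2$. Moreover,
$$0\le\Psi(\nu)-m\ln(1/\epsilon)-m-\Phi(\nu)\lesssim\sum_k\frac{\tau^2}{\|s_k\|^2\Pi_k^2}.$$

(b) If $\nu'$ has $m$ atoms with $d(f_k,f_k')\le\alpha\Delta_k$ and $\|s_k-s_k'\|\le\alpha\|s_k\|$, where $\alpha\le1/8$, then $|\Psi(\nu)-\Psi(\nu')|\lesssim\alpha$.

*Proof:* (a) By (5), the objective is coercive and strictly convex in the variables $\ln p_k$. Put $B=\epsilon(A_F^HA_F)^{-1}$, so that $B_{kk}\asymp\tau^2/\Pi_k^2$ by Lemma 1(c). The determinant in $\Psi$ equals $\epsilon^{-m}\det(A_F^HA_F)\det(\operatorname{diag}(p)+B)$. Its last factor lies between $\prod p_k$ and $\prod(p_k+B_{kk})$. Minimizing the resulting lower bound, and setting $p_k=\|s_k\|^2$ in the upper bound, proves the estimate for $\Psi$. The estimate for $p_k$ follows from the stationarity condition
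$$\|s_k\|^2/p_k^2=[(\operatorname{diag}(p)+B)^{-1}]_{kk}\in\big[(p_k+B_{kk})^{-1},\,p_k^{-1}\big].$$

(b) Write $p_k=t_k\|s_k\|^2$ and hold the $t_k$ fixed. It suffices to show that every term in (5) changes by a factor $e^{O(\alpha)}$. This is clear for the amplitudes. Move the frequencies one at a time. If the $k$th is at $f$ and $G$ contains the other frequencies of the term, the varying factor is $\|P_G^\perp a(f)\|^2$. By Lemma 1(c) and Cauchy's estimate on a disc of radius $\Delta_k/N$, its logarithmic derivative is $O(N/\Delta_k)$. ∎

### B. Removing Superfluous Atoms

The next lemma removes extra atoms and gains more in the objective than a prescribed multiple of the change in the signal.

**Lemma 4.** Let $r<N$ and $C_0,\Lambda\ge1$. There is $c=c(r,C_0,\Lambda)>0$ with the following property. Let $T=T_\mu$ minimize $\mathcal L(\cdot,Z)$ and have rank greater than $r$. Let $G=\{g_1,\dots,g_r\}$ and $P_GZ=\hat\nu_G$, where $\nu_G=\sum s_k\delta_{g_k}$. Suppose that
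$$\kappa:=\operatorname{tr}(Z^HT^{-1}Z)\le C_0,\qquad\int\pi_G^2\,d\mu\le C_0\tau^2,\qquad\theta(\nu_G)\ge\theta/C_0,\qquad\tau\le c\theta.$$
Then there is $\nu'$ with at most one atom in each set $B_k=\{f:d(f,g_k)\le\Delta_k/4\}$, and no others, such that $\rho=\|\hat\nu'-Z\|_\infty$ satisfies
$$\Psi(\nu')+\Lambda\rho/\theta<\mathcal L(T,Z),\qquad\rho\le2C_0\theta/\Lambda. \tag{11}$$
Here $\Delta_k$ and $\Pi_k$ refer to $G$.

*Proof:* Constants in this proof may depend on $C_0$ and $\Lambda$. Put $W=(T+\epsilon I)^{-1}$, $|x|_W=(x^HWx)^{1/2}$ and $w(f)=|a(f)|_W$. Optimality under scaling of $T$ gives $\int w^2d\mu=\kappa$. Let $\nu_Z$ attain the minimum in (4) for $T_\mu$.

*Step 1: the weight.* By Lemma 1(c), $\operatorname{tr}(P_G^\perp TP_G^\perp)\lesssim\epsilon$. For $u=P_G^\perp x$, the inequality $u^Hu\le|x|_W\,(u^H(T+\epsilon I)u)^{1/2}$ therefore gives the first of the bounds
$$\|P_G^\perp x\|/\tau\lesssim|x|_W\le\|x\|/\tau. \tag{12}$$
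In particular, $w\gtrsim\pi_G/\tau$.

Write $P_Ga=\sum_k\ell_ka(g_k)$. Applying $P^\perp_{G\setminus g_k}$ and Lemma 1(c) yields
$$|\ell_k(f)|\lesssim\pi_{G\setminus g_k}(f)/\Pi_k. \tag{13}$$
The right side is $\lesssim1$ on $B_k$ and $\lesssim\pi_G(f)/(\Delta_k\Pi_k)$ elsewhere. Since $s_k=\int\ell_k\,d\nu_Z$, the Cauchy–Schwarz inequality gives
$$\|s_k\|^2\lesssim\mu(B_k)+\tau^2/(\Delta_k\Pi_k)^2.$$
For small $c$ the last term can be absorbed, so $\mu(B_k)\gtrsim\|s_k\|^2$. Since $\int w^2d\mu\le C_0$, some $y_k\in B_k$ satisfies
$$w(y_k)\lesssim1/\|s_k\|\lesssim\Pi_k^2/\theta,\qquad d(y_k,g_k)\lesssim\Pi_k\tau/\theta. \tag{14}$$
The second estimate follows from the first and $w\gtrsim\pi_G/\tau$.

*Step 2: a convex problem.* Let $\nu'$ be any minimizer of
$$2\int w\,d|\nu'|+\frac\Lambda\theta\|\hat\nu'-Z\|_\infty. \tag{15}$$
One exists because $w$ is positive and continuous, so the weighted atomic norm is attained by Carathéodory's theorem. The subgradient condition provides $U\in\mathbb C^{N\times L}$ whose row norms sum to at most $\Lambda/(2\theta)$, such that $q(f)=a(f)^HU$ satisfies $\|q\|\le w$, with equality at the atoms of $\nu'$.

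Let $H=\{y_1,\dots,y_r\}$. Its pairwise distances are comparable to those of $G$. Split $a=P_Ha+P_H^\perp a$, and use (13) for $H$, (14), and Lemma 1(c),(d). This gives
$$\|q(f)\|\lesssim\theta^{-1}\Big(\pi_H(f)+\sum_l\Pi_l\,\pi_{H\setminus y_l}(f)\Big). \tag{16}$$

*Step 3: counting atoms.* Let $I_k=\{f:d(f,g_k)\le\beta\Pi_k\}\subset B_k$. We first choose $\beta$ small, and then $c$ small in terms of $\beta$. Outside these intervals, (14) and (16) give $\|q\|\lesssim\pi_G/(\beta\theta)$, and hence $\|q\|<w$.

On $I_k$, (16) gives $\|q\|\lesssim\Pi_k^2/\theta$, because $d(f,y_l)\gtrsim\Pi_l$ for $l\ne k$. Let derivatives be taken with respect to $Nf$. Since $\|q''\|\lesssim1/\theta$, Taylor's formula on $I_k$ gives $\|q'\|\lesssim\Pi_k/(\beta\theta)$. Thus
$$(\|q\|^2)''\lesssim\Pi_k^2/(\beta\theta)^2.$$

By (12) and Lemma 1(c), $m_k:=|a'(g_k)|_W\gtrsim\Pi_k/\tau$, while $|a''|_W\lesssim1/\tau$. For small $\beta$ we therefore have $m_k/2\le|a'|_W\le2m_k$ and $w\le w(y_k)+4\beta\Pi_km_k$ on $I_k$. It follows that
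$$(w^2)''\ge2|a'|_W^2-2w|a''|_W\ge\frac{m_k^2}2-C\Big(\frac{\Pi_k^2}{\theta\tau}+\frac{\beta\Pi_km_k}\tau\Big)\gtrsim\frac{\Pi_k^2}{\tau^2}.$$
So the nonnegative function $w^2-\|q\|^2$ is strictly convex on $I_k$ and has at most one zero there. Every minimizer of (15) thus has the stated support property.

*Step 4: strict descent.* The value of (15) at $\nu_Z$ is at most
$$\int w^2d\mu+\sum_x\|(\nu_Z)_x\|^2/\mu_x=2\kappa.$$
Equality requires $\nu_Z$ to charge every atom of $\mu$. In that case $\nu_Z$ has more than $r$ atoms and is not a minimizer. Hence the minimum of (15) is less than $2\kappa$, which bounds $\rho$.

Finally, use the weights $\|\nu'_x\|/w(x)$ in $\Psi(\nu')$ and bound $\ln\det$ by its tangent plane at $T$:
$$\Psi(\nu')\le\mathcal L(T,Z)-2\kappa+2\int w\,d|\nu'|.$$
This proves (11). ∎

### C. Proof of Theorem 1

Constants here may depend on $Y$. Let $T_\mu$ be an optimizer, with trace term $\kappa$.

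*Step 1: localization.* Fix $v$ with $s_kv\neq0$ for all $k$ in one $r$-atom decomposition of $Y$. Since $2r-1\le N$, we can define $D(Z)=\det[(Zv)_{i+j}]_{0\le i,j<r}$. By Cauchy–Binet,
$$D(\hat\sigma)=\sum_{|J|=r}\ \prod_{\{x,x'\}\subset J}(e^{\mathrm i2\pi x}-e^{\mathrm i2\pi x'})^2\prod_{x\in J}\sigma_xv. \tag{17}$$
In particular, $D(Y)\ne0$. Apply (17) to the representation in (4) and use Cauchy–Schwarz:
$$1\lesssim\kappa^r\sum_{|J|=r}\mu_JV(J)^4\lesssim\kappa^re_r.$$
On the other hand, Lemma 3(a) and (5) give $e^\kappa e_r\lesssim1$ and $e_{r+1}\lesssim\epsilon$. Thus $\kappa\lesssim1$, $e_r\asymp1$ and $h_r\lesssim\epsilon$.

Under the sampling in (6) with $j=r$, we also obtain $\mathbb EV(J)^2\gtrsim1$. Since $V\le1$, we have $V(J)\gtrsim1$ with probability bounded below. Markov's inequality and (6) then give an $r$-set $G\subset\operatorname{supp}\mu$ with
$$V(G)\gtrsim1,\qquad\int\pi_G^2\,d\mu\lesssim\epsilon.$$
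By (4) and Cauchy–Schwarz, $\|P_G^\perp Y\|\lesssim\sqrt\epsilon$.

Consider any $\sigma$ with at most $r$ atoms, separation $\gtrsim1$, and $\hat\sigma$ sufficiently close to $Y$. Its amplitudes are bounded and $|D(\hat\sigma)|\gtrsim1$. By (17), it has exactly $r$ atoms, with amplitudes $\asymp1$. In particular, $\theta(\nu_G)\gtrsim1$ for small $\epsilon$.

*Step 2: exact rank.* Suppose that the rank exceeds $r$. Apply Lemma 4 with $\theta=1$ and $\Lambda$ large. By the last paragraph, $\nu'$ has $r$ separated atoms $f_k'$ with amplitudes $\asymp1$, uniformly in large $\Lambda$.

On the real vector space of real-valued functions $Q(f)=\sum_{j=0}^rQ_je^{\mathrm i\pi(2j-r)f}$, consider the fixed linear map
$$\mathcal HQ=\Big(\sum_jQ_jY_{n+j}\Big)_{0\le n<N-r}.$$
The coefficients of $Q=\prod_k\sin\pi(f-f_k')$ annihilate $\hat\nu'$, so $\mathcal HQ=O(\rho)$. Hence some $\tilde Q\in\ker\mathcal H$ lies within $O(\rho)$ of $Q$. Simple real zeros persist, so $\tilde Q$ has $r$ real zeros within $O(\rho)$ of the $f_k'$.

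Solving the recurrence $\mathcal H\tilde Q=0$ gives $Y=\hat\nu''$ with $\nu''$ supported on these zeros. By separation, its amplitudes are within $O(\rho)$ of those of $\nu'$. Lemma 3(b) gives $\Psi(\nu'')\le\Psi(\nu')+C_1\rho$, with $C_1$ independent of $\Lambda$. For $\Lambda\ge C_1$, (11) contradicts optimality. The rank is therefore $r$.

*Step 3: the limit.* Now $G=\operatorname{supp}\mu$, so the optimal decompositions $\nu_\epsilon=\nu_G$ stay in a compact set of $r$-atom decompositions. For each fixed $r$-atom decomposition $\sigma$, Lemma 3(a) gives $\Phi(\nu_\epsilon)\le\Phi(\sigma)+O_\sigma(\epsilon)$. Every cluster point of $\nu_\epsilon$ thus minimizes $\Phi$. Parts 2 and 3 follow from Lemma 3(a). ∎

### D. Proof of Theorem 2

Put $b=N-r$ and choose distinct $f_1,\dots,f_r,g_1,\dots,g_b$. Expanding the ordinary derivative $a'(g_1)$ in the corresponding basis gives a vector
$$y=\sum_{k\le r}s_ka(f_k)=a'(g_1)+\sum_{j\le b}c_ja(g_j).$$
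If $y$ had fewer than $r$ atoms, then $a'(g_1)$ would lie in the span of at most $N-1$ vectors $a(f)$, including $a(g_1)$. This contradicts the nonsingularity of confluent Vandermonde matrices. So $\|y\|_{\mathcal A,0}=r$.

With $h=\epsilon^{1/4}$, Taylor's formula gives
$$y=\sum_\pm\Big(\frac{c_1}2\pm\frac1{2h}\Big)a(g_1\pm h)+\sum_{j\ge2}c_ja(g_j)+O(\sqrt\epsilon).$$
Take $\mu=h^{-2}(\delta_{g_1+h}+\delta_{g_1-h})+\sum_{j\ge2}\delta_{g_j}$ and $T=T_\mu+\epsilon I$. By (4), $y^HT^{-1}y=O(1)$.

A Gram determinant containing both $g_1\pm h$ is $O(h^2)$, so every $e_j(T_\mu)$ is $O(h^{-2})$. Since $T_\mu$ has rank $b+1$,
$$\det(I+T/\epsilon)\le2^N\det(I+T_\mu/\epsilon)=O(\epsilon^{-b-3/2}).$$
Taking logarithms and adding $N\ln\epsilon$ proves the theorem. ∎

### E. A Volume Inequality

The next lemma rules out distant competitors at the sharp scale. For $J\subset\mathbb C$, let $\mathcal V(J)$ be the product of the pairwise Euclidean distances.

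**Lemma 5.** Let $\zeta_1,\dots,\zeta_r$ be distinct points of the closed unit disc. Put $\chi(z)=\prod(z-\zeta_k)$ and $\delta_k=\min\{1,\min_{l\ne k}|\zeta_k-\zeta_l|\}$. Let $s_k\in\mathbb C$ satisfy $|s_k|\delta_k|\chi'(\zeta_k)|^2\ge\theta>0$. Let $\nu$ be a complex measure with at most $9r^2$ atoms in the disc, such that $\sigma=\nu-\sum s_k\delta_{\zeta_k}$ annihilates all polynomials of degree at most $3r-2$. Then some set $J$ of its atoms, with $r\le|J|\le2r$, satisfies
$$\mathcal V(J)\prod_{x\in J}|\nu_x|\gtrsim\theta^{|J|-r}\,\mathcal V(\{\zeta_k\})\prod_k|s_k|. \tag{18}$$

*Proof: Step 1: two kinds of nodes.* By the pigeonhole principle, there is a disc $D_k$ about $\zeta_k$, with radius in $[\delta_k/8,\delta_k/4]$, whose boundary is at distance $\gtrsim\delta_k$ from all atoms. Let
$$K=\{k:|\nu(D_k)|<|s_k|/2\}.$$
For $l\notin K$, choose an atom $x_l\in D_l$ with $|\nu_{x_l}|\gtrsim|s_l|$. If $K$ is empty, these atoms prove (18).

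Otherwise put $Q(z)=\prod_{l\notin K}(z-x_l)$. For $k\in K$ we have $|\sigma(D_k)|\ge|s_k|/2$. Cauchy's formula therefore gives $w_k\in\partial D_k$ with
$$\Big|\int\frac{d\sigma(x)}{x-w_k}\Big|\gtrsim\frac{|s_k|}{\delta_k}. \tag{19}$$

*Step 2: a chain of rational functions.* Put $\Gamma_{kl}=\ln(2/|\zeta_k-\zeta_l|)$ for $k\ne l$ and $\Gamma_{kk}=\ln(2/\delta_k)$. These numbers are nonnegative. For $n\in\mathbb Z_{\ge0}^K$, write $|n|=\sum n_k$ and define
$$b_n(z)=\frac{\prod_{l\notin K}(z-\zeta_l)}{\prod_{k\in K}(z-w_k)^{n_k}},\qquad U_n(k)=\sum_{l\in K}\Gamma_{kl}n_l-\sum_{l\notin K}\Gamma_{kl},\qquad U_n^*=\max_{k:\,n_k>0}U_n(k),$$
with $U_0^*=-\infty$.

For a small $c$, the discs $|z-w_k|\le c\delta_k$ contain no atoms, and $|b_n|\asymp e^{U_n(k)}$ on their boundaries when $|n|\le r$. Also $|b_n|\asymp1$ on $|z|=2$. The maximum principle gives two facts for $|n|\le r$:

- At every atom, $|b_n|\lesssim\exp(\max\{0,U_n^*\})$.
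- If $|n|>r-|K|$, then $U_n^*\ge-C$. Indeed, $b_n$ then vanishes at infinity, so its values on $|z|=2$ are bounded by its maximum on the small circles around its poles.

Define
$$E(n)=\frac12\sum_{k,l\in K}\Gamma_{kl}n_kn_l+\frac12\sum_{k\in K}\Gamma_{kk}n_k-\sum_{k\in K,\,l\notin K}\Gamma_{kl}n_k.$$
Decreasing $n_k$ by one decreases $E$ by exactly $U_n(k)$. Let $n^0$ minimize $E$ subject to $|n|\le r-|K|$, and put $n^+=n^0+(1,\dots,1)$.

Starting from $n^+$, repeatedly decrease a positive coordinate attaining $U_n^*$, until $0$ is reached. Along this chain $U_n^*$ is nonincreasing. Let $n^1$ be its first member with $|n^1|\le r-|K|$ and $U^*_{n^1}\le0$. All earlier members have $U_n^*\ge-C$. Telescoping gives
$$\sum_{n\text{ in the chain}}\max\{0,U_n^*\}\le E(n^+)-E(n^1)+C\le E(n^+)-E(n^0)+C. \tag{20}$$

*Step 3: a triangular matrix.* Form a list $k_1,\dots,k_m$ containing first each element of $K$ once, and then the decreased coordinates in reverse order. Thus $m=|K|+|n^+|\le r+|K|$. Put $\omega_i(z)=\prod_{j\le i}(z-w_{k_j})$, with $\omega_0=1$.

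At the atoms, $|x-\zeta_k|\lesssim|x-w_k|$. Hence $|\chi/\omega_i|\lesssim1$ there for $i\le|K|$. For larger $i$, we have $|\chi/\omega_i|\lesssim|b_n|$, where $n$ runs through the nonzero members of the chain. By (20),
$$\prod_{i=1}^m\ \max_{x\in\operatorname{supp}\nu}\Big|\frac{\chi(x)}{\omega_i(x)}\Big|\lesssim e^{E(n^+)-E(n^0)}. \tag{21}$$

Consider the $m\times m$ matrix
$$S_{ij}=\int\frac{\chi}{\omega_i}\,\omega_{j-1}Q\,d\nu.$$
The integrands vanish at all $\zeta_k$, so $\nu$ can be replaced by $\sigma$. For $j>i$ the integrand is a polynomial of degree at most $2r-|K|+m-2\le3r-2$. Thus $S_{ij}=0$.

For $j=i$ and $k=k_i$, subtracting a polynomial of degree at most $2r-2$ gives $S_{ii}=\chi(w_k)Q(w_k)\int(x-w_k)^{-1}d\sigma$. By (19) and the hypothesis on $s_k$,
$$|S_{ii}|\gtrsim\alpha_k:=|s_k\chi'(\zeta_k)|\prod_{l\notin K}|\zeta_k-\zeta_l|\gtrsim\theta\exp\Big(\sum_{l\in K}\Gamma_{kl}\Big).$$
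Use the first bound for $i\le|K|$ and the second for the remaining indices:
$$|\det S|\gtrsim\theta^{|n^+|}\exp\Big(\sum_{k,l\in K}n_k^+\Gamma_{kl}\Big)\prod_{k\in K}\alpha_k. \tag{22}$$

*Step 4: selecting atoms.* Expand $\det S$ by Cauchy–Binet over the boundedly many $m$-sets $I$ of atoms. The determinant formed by the $\omega_{j-1}$ on $I$ has modulus $\mathcal V(I)$. By (21), some $I$ satisfies
$$\mathcal V(I)\prod_{x\in I}|\nu_xQ(x)|\gtrsim|\det S|\,e^{E(n^0)-E(n^+)}. \tag{23}$$
This set contains no $x_l$, since $Q(x_l)=0$.

Let $\mathcal V_K=\mathcal V(\{\zeta_k\}_{k\in K})$ and $R_K=\prod_{k\in K,\,l\notin K}|\zeta_k-\zeta_l|$. Direct expansion gives
$$\sum_{k,l\in K}n_k^+\Gamma_{kl}-E(n^+)+E(n^0)=\sum_{\substack{k,l\in K\\k<l}}\Gamma_{kl}+\sum_{k\in K,\,l\notin K}\Gamma_{kl}.$$
The exponential of this quantity is $\asymp1/(\mathcal V_KR_K)$. Also $\prod_K\alpha_k=\mathcal V_K^2R_K^2\prod_K|s_k|$. By (22), the right side of (23) is therefore
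$$\gtrsim\theta^{|n^+|}\,\mathcal V_KR_K\prod_{k\in K}|s_k|.$$
Multiplying by $\mathcal V(\{x_l\})\prod_{l\notin K}|\nu_{x_l}|$ proves (18) for $J=I\cup\{x_l\}_{l\notin K}$, which has $r+|n^+|\le2r$ elements. ∎

### F. Proof of Theorem 3

Constants here may depend on $\gamma$. Let $(T_\mu,Z)$ be an optimizer with trace term $\kappa$. Write $\theta=\theta(\nu)$, $F=\operatorname{supp}\nu$, $H_*=V(F)^2\prod\|s_k\|^2$ and $\tilde h_j=(1+\kappa)h_j$. Applying (8) to each column and using Lemma 1(d), we have
$$\|\hat\sigma\|_\infty\lesssim\|\hat\sigma_\Omega\|\quad\text{if }\sigma\text{ has at most }3r-1\text{ atoms}. \tag{24}$$

*Step 1: first bounds.* Since $Y$ is feasible, $\mathcal L(T,Z)\le\Psi(\nu)$. By (5) and Lemmas 1(c) and 3(a),
$$e^\kappa h_0\cdots h_{j-1}\lesssim H_*\tau^{2(j-r)},\qquad0\le j\le N. \tag{25}$$
For $j\le2r-1$, (6) gives a set $G_j$ of at most $j$ points with $\int\pi_{G_j}^2d\mu\lesssim h_j$. If $e_j=0$, take $G_j=\operatorname{supp}\mu$. By (4), Cauchy–Schwarz and Lemma 1(c),(d), we have $\|P_{G_j}^\perp Z\|_\infty\lesssim\tilde h_j^{1/2}$. Since $\|(Z-Y)_\Omega\|\le2\eta$, (24) yields
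$$\|P_{G_j}Z-Y\|_\infty+\|Z-Y\|_\infty\lesssim\eta+\tilde h_j^{1/2}. \tag{26}$$
For $j=r-1$, Lemma 2 shows that the left side is $\gtrsim\theta$. Thus $\tilde h_{r-1}\ge\eta^2$ if $c$ is small.

*Step 2: the optimizer is nearly of rank $r$.* Apply Lemma 1(b) with $X=F$ and $n=3r-2$. Put $b(z)=[1,z,\dots,z^{3r-2}]^T$. Then $b(z(f))=Ba(f)$ for a matrix $B$ whose rows have $\ell_1$ norm at most $1$. Let
$$R=(1+\kappa)BTB^H+\xi^2I,\qquad\xi^2=\eta^2+\tilde h_{2r-1}.$$
By (4) and (26), $\operatorname{tr}((BY)^HR^{-1}BY)\lesssim1$.

The identity matrix is the average of $b(z)b(z)^H$ over the $(3r-1)$th roots of unity. Carathéodory's theorem therefore gives $R=\sum_xp_xb(x)b(x)^H$, with $p_x>0$ and at most $9r^2$ points $x$ of the closed unit disc. By (4), $BYv=\sum_xb(x)\lambda_x$ with $|\lambda_x|^2\lesssim p_x$, where $v$ is chosen as in Appendix A.

Apply Lemma 5 to $\lambda$, with nodes $z(f_k)$ and amplitudes $s_kv$. Together with Cauchy–Binet, it gives
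$$e_j(R)\gtrsim\theta^{2(j-r)}H_*\quad\text{for some }r\le j\le2r. \tag{27}$$

Each maximal minor of a matrix with columns $b(z(x))$, $x\in J$, is the Vandermonde product of the $z(x)$ times a bounded polynomial. Hence, for $i\le 2r$,
$$e_i(BTB^H)\lesssim\sum_{|J|=i}\mu_JV(J)^2\asymp h_0\cdots h_{i-1}.$$
Since $\tilde h_i$ is nonincreasing and $\tilde h_{r-1}\ge\eta^2$, it follows that
$$e_j(R)\lesssim\prod_{i<j}(\tilde h_i+\xi^2)\lesssim\prod_{i<j}\max\{\tilde h_i,\eta^2\}=\tilde h_0\cdots\tilde h_{m-1}\,\eta^{2(j-m)} \tag{28}$$
for some $r\le m\le j$. Combining (9), (25), (27) and (28) gives
$$1\lesssim(1+\kappa)^{2r}e^{-\kappa}c^{2(j-r)}.$$
For small $c$ this forces $j=r$ and $\kappa\lesssim1$. Then (27) and (28) give $h_0\cdots h_{r-1}\gtrsim H_*$, and (25) gives $h_r\lesssim\tau^2$.

By (26) and Lemma 2, $G=G_r$ has $r$ points and $\theta(\nu_G)\asymp\theta$. The bounds required in Lemma 4 thus hold with $C_0=C_0(r,\gamma)$.

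*Step 3: restoring feasibility.* Suppose that $\operatorname{rank}T>r$. Take $\nu'$ and $\rho$ from Lemma 4, with $\Lambda$ large and then $c$ small. By (24), $\|\hat\nu'-Y\|_\infty\lesssim\eta+\rho$. By Lemma 2, $\nu'$ has $r$ atoms $f_k'$ close to the $f_k$, and $\theta(\nu')\asymp\theta$.

We claim that there is $\nu''$ with at most $r$ atoms such that
$$\hat\nu''\text{ is feasible},\qquad\|\hat\nu''-\hat\nu'\|_\infty\lesssim\rho, \tag{29}$$
with a constant independent of $\Lambda$. If $\rho\ge\eta/4$, take $\nu''=\nu$. Otherwise put $t=4\rho/\eta<1$ and, choosing real representatives with $f_k'$ near $f_k$, define
$$Q_0(z)=\prod_k\sin\pi(z-f_k'),\qquad Q_1(z)=\prod_k\sin\pi(z-f_k),\qquad Q_t=(1-t)Q_0+tQ_1.$$
We have $Q_t(f_k)Q_t(f_k')\le0$, so $Q_t$ has a zero in each of the disjoint closed intervals joining $f_k$ to $f_k'$. As $e^{\mathrm i\pi rz}Q_t$ is a nonzero polynomial of degree at most $r$ in $e^{\mathrm i2\pi z}$, these are its only zeros modulo $1$, and they are simple.

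Let $C_\sigma(z)=\int\pi\cot\pi(z-x)\,d\sigma(x)$. The function
$$C_t=\frac{(1-t)Q_0C_{\nu'}+tQ_1C_\nu}{Q_t}$$
is $1$-periodic and has an entire numerator. Let $\nu''$ be the measure given by its residues. With $u=Q_1/Q_0$,
$$C_t-(1-t)C_{\nu'}-tC_\nu=\frac{t(1-t)(u-1)}{1-t+tu}\,C_{\nu-\nu'}. \tag{30}$$

Let $D\subset\mathbb C/\mathbb Z$ be the union of the discs of radius $1/(2N)$ about the $f_k$. Its boundary has length $O(1/N)$. On that boundary, Lemma 2 gives $|u-1|\lesssim\eta/\theta$, and Lemma 1(d) gives $\|C_{\nu-\nu'}\|\lesssim N\eta$. Multiply (30) by $a(z)$ and integrate over $\partial D$. For small $c$, the residue theorem gives
$$\|\hat\nu''-(1-t)\hat\nu'-tY\|_\infty\le Ct\eta^2/\theta\le t\eta/4.$$
Consequently,
$$\|\hat\nu''_\Omega-Y^o_\Omega\|\le(1-t)(\eta+\rho)+t\eta/2+t\eta/4\le\eta.$$
Also $\|\hat\nu''-\hat\nu'\|_\infty\lesssim t\eta=4\rho$. This proves (29).

*Step 4: conclusion.* For large $\Lambda$, (29) and Lemmas 2 and 3(b) give $\Psi(\nu'')\le\Psi(\nu')+C_1\rho/\theta$, with $C_1=C_1(r,\gamma)$. Choose $\Lambda\ge C_1$, and then $c$. Now (11) gives $\Psi(\nu'')<\mathcal L(T,Z)$, contradicting optimality.

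Hence $\operatorname{rank}T\le r$, and $Z$ is represented on the atoms of $\mu$. By (24), $\|Z-Y\|_\infty\lesssim\eta$. Lemmas 2 and 3(a) give rank exactly $r$, the bounds (10), and uniqueness when $\eta=0$. ∎

### G. Proof of Proposition 1

Let $\|x\|=1$ and $\|x\|_{\mathcal A,0}\le3r-1$. By Lemma 1(d), $|x_n|^2\le C_1$. Each $|x_n|^2$ is a polynomial of degree at most $2N$ in the real and imaginary parts of the amplitudes and of the nodes $e^{\mathrm i2\pi f_k}$.

The vector $(\lfloor4|x_n|^2\rfloor/4)_n$ is determined by the signs of $O(N)$ polynomials of this degree. A family of $m$ real polynomials of degree at most $D$ in $k$ variables has at most $(CmD)^k$ sign patterns [16, Section 6.2]. So there are at most $N^C$ such vectors.

Each has entries in $[0,C_1]$ and mean at least $3/4$. By Hoeffding's inequality for sampling without replacement, its mean over $\Omega$ is below $1/4$ with probability at most $\exp(-M/(2C_1^2))$. A union bound finishes the proof. ∎

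### H. Proof of Theorem 4

Since $N\ge2r$, the decomposition of $\hat\nu$ with at most $r$ atoms is unique. Every $T$ of rank at most $r$ thus has $\mathcal L(T,\hat\nu)\ge\Psi(\nu)$. It suffices to find a smaller value. Both constructions use moment matching, as in the lower bounds of [10].

*Part 1.* Let $(x_1,\dots,x_{2r})=(-1,\dots,-r,R,2R,\dots,rR)$ and $c_j=\prod_{l\ne j}(x_j-x_l)^{-1}$. Put
$$\nu=\sum_{j\le r}c_j\delta_{x_j\Delta/N},\qquad\nu'=-\sum_{j>r}c_j\delta_{x_j\Delta/N}.$$
The quantity $\mathcal V^2\prod|c_j|$ is the same for the two groups of points, and their Vandermonde products have ratio $R^{r(r-1)/2}$. By Lemma 1(c), $e^{\Phi(\nu')-\Phi(\nu)}\asymp R^{-r(r-1)}$ when $R\ge1$ and $2rR\Delta\le1$. Fix $R=R(r)$ so that $\Phi(\nu')\le\Phi(\nu)-3$. Lemma 3(a) then gives $\Psi(\nu')\le\Psi(\nu)-2$ for $\tau\le c\Delta^{r-1}$.

The coefficients $c_j$ annihilate polynomials of degree at most $2r-2$. By Taylor's formula and Bernstein's inequality,
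$$\Big|\int q\,d(\nu-\nu')\Big|\lesssim\Delta^{2r-1}\sup|q|$$
for every trigonometric polynomial $q$ of degree less than $N$. By duality, $\hat\nu-\hat\nu'=\hat\sigma$ for some $\sigma$ with $|\sigma|(\mathbb T)\lesssim\Delta^{2r-1}$.

Add $T_{\tau|\sigma|}$ to the matrix attaining $\Psi(\nu')$. The log-det term and the trace term each increase by at most $|\sigma|(\mathbb T)/\tau$. For $\tau\ge C\theta(\nu)$, the resulting value at $\hat\nu$ is less than $\Psi(\nu)$.

*Part 2.* Put $m=N-2r+2<r$. Take the $2r-1$ frequencies $j\Delta/N$, $1\le j\le2r-1$, together with $m$ fixed distinct nonzero frequencies. Denote these $N+1$ points by $x_j$, and set
$$c_j=\Delta^{2r-2}\prod_{l\ne j}(e^{\mathrm i2\pi x_j}-e^{\mathrm i2\pi x_l})^{-1}.$$
Then $\sum_jc_ja(x_j)=0$. As $\Delta\to0$, we have $|c_j|\asymp1$ in the cluster and $|c_j|\asymp\Delta^{2r-2}$ at the fixed points.

Let $\nu$ consist of the first $r$ cluster terms, and let $\nu'$ be minus the remaining terms. Then $\hat\nu=\hat\nu'$ and $\theta(\nu)\asymp\Delta^{2r-1}$. At $\tau=c_0\theta(\nu)$ the error terms in Lemma 3(a) tend to zero for both measures. Therefore
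$$e^{\Psi(\nu')-\Psi(\nu)}\asymp\frac{\Delta^{(r-1)(r-2)+(4r-4)m-r(r-1)}}{\tau^{2(m-1)}}\asymp c_0^{-2(m-1)}\Delta^{2(r-m)},$$
which tends to zero with $\Delta$. ∎
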